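# Nested Proximal Checks for Accelerated Rates with Arbitrarily Corrupted Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods are sensitive to errors, because a wrong gradient stays in the momentum. We study smooth convex optimization when an adaptive adversary may replace any $K$ of the $T$ requested gradients by arbitrary vectors. Taking a majority vote on every gradient gives error $O(K^2/T^2)$, which loses the optimal rate as soon as $K$ grows. We introduce **VeriProx**, a recursion of accelerated proximal methods whose outputs are checked before they are used, and prove that its error is $T^{-2+O(1/\log(T/K))}$. The optimal $O(1/T^2)$ rate therefore survives $T^{1-c}$ corruptions for every fixed $c>0$, and the minimax rate is $T^{-2+o(1)}$ whenever $K=o(T)$. For stochastic gradients with bounded variance, we determine the oracle complexity for every $K$ up to a subpolynomial factor. We also show that smoothness is essential: without it, an error of order $K/T$ is unavoidable.

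## 1 Introduction

In large-scale learning, gradients are computed by hardware and remote workers that sometimes fail without notice. The resulting errors can have any size, arrive in bursts, and look like legitimate gradients. A basic model of this situation is the classical first-order oracle with up to $K$ false answers.

Such errors are particularly harmful to acceleration. Nesterov's method reaches accuracy $\varepsilon$ in $N\asymp\varepsilon^{-1/2}$ steps by building a lower bound on the objective from all past gradients [1]. One false gradient can invalidate that bound. Even small errors accumulate, and for persistently inexact oracles this is unavoidable [2]. Repeating every query $2K+1$ times removes the errors, but takes order $NK$ queries. In binary search, by contrast, the cost of lies is additive [3]. This raises a question:

> *Can an accelerated method tolerate $K$ arbitrary gradients with about $N+K$ queries rather than $NK$?*

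**Our contributions.** We show that it can, up to a factor $N^{o(1)}$.

- We prove lower bounds for smooth and non-smooth problems. In the non-smooth case, every corruption costs order $1/\varepsilon$ queries (Theorem 1).
- We introduce VeriProx, which needs $O_c(N+N^cK)$ queries for every $c>0$ (Theorem 2). It remains faster than gradient descent when a sufficiently small constant fraction of all gradients is corrupted.
- We show that the breakdown point is exactly $K=T/2$ (Theorem 3). For strongly convex problems, we obtain accelerated linear convergence without knowing $K$ (Theorem 4).
- For stochastic gradients, we match the lower bound up to $N^{o(1)}$ for all $K$ and all noise levels (Theorem 5).

None of the upper bounds uses function values, bounded gradients, or a bound on the size of a corruption.

### 1.1 Problem Formulation and Assumptions

The problem is
$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+\psi(x).$$

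**Assumption 1.** The function $f$ is convex and its gradient is $L$-Lipschitz. The function $\psi$ is proper, closed, convex and known to the method. There is a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

**Assumption 2.** A query at $x$ generates a *clean* answer $G$. Conditionally on the past, $\mathbb E G=\nabla f(x)$ and $\mathbb E\|G-\nabla f(x)\|^2\le\sigma^2$. An adversary who knows the method, the past and $G$ may then replace $G$ by any vector. It may do so at most $K$ times in total.

We call $\sigma=0$ the deterministic case. We write
$$F^*=F(x^*),\qquad N=\sqrt{2LR^2/\varepsilon},\qquad \operatorname{clip}_\tau(z)=\min\{1,\tau/\|z\|\}\,z.$$
The letter $C$ denotes absolute constants.

### 1.2 Related Work

| Method | Error after $T$ queries, $\sigma=0$ | Conditions |
|---|---|---|
| Inexact accelerated gradient [4] | $LR^2/T^2+K^2G^2/L$ | errors of norm at most $G$ |
| Robust online learning [5] | $GR(1/\sqrt T+K/T)$, up to logarithms | gradients of norm at most $G$ |
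| Nesterov with voting (folklore) | $LR^2K^2/T^2$ | $1\le K<T/2$ |
| **Corollary 1** | $LR^2\,T^{-2+C/\log(T/K)}$ | $1\le K<T/2$ |
| **Theorem 3** | $LR^2/(T-2K)$ | $K<T/2$, $\psi=0$ |

**Inexact and corrupted gradients.** Most analyses limit the magnitude of the errors [2, 4, 6]. The closest model to ours is that of Zhang and Cutkosky [5], who bound regret in terms of the amount of corrupted feedback. Byzantine-robust methods, including accelerated ones [7], rely on an honest majority in every round. Our adversary can control long runs of consecutive answers. To our knowledge, no earlier result gives the $O(1/T^2)$ rate under a polynomially growing number of arbitrary corruptions.

**Computing with lies.** Additive overheads are classical in searching [3]. We use the backtracking walk of Feige et al. [8] in Theorem 3. Checking a computation at nested scales goes back to interactive coding [9]. There, one comparison of hashes checks a whole block. A gradient oracle offers no such operation, so we arrange that each block's result can be checked at a single point.

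**Optimization tools.** We use the relative error criterion and accelerated proximal scheme of Monteiro and Svaiter [10]. We also use recursive regularization [11, 12], in the logarithm-free form of [13]. Our vote is the robust selection rule of [14, 15]. Theorem 3 relies on the known potential for the Halpern iteration [16]. Theorem 4 clips the difference from a running estimate, as in [17, 18, 19], with the zooming rule of [20]. We prove all the versions that we need.

## 2 Limits of Voting, Clipping and Non-Smooth Methods

The two usual defenses do not preserve acceleration.

**Example 1.** Run Nesterov's method on $f(x)=Lx^2/2$ from $x^0=R$. Take each gradient to be the majority of $r$ answers, and clip it at $LR$, the norm of the first gradient. If $r<2K$, the adversary controls the last vote. The output is $y-g/L$ for some $y$, so one of the choices $g=\pm LR$ produces error at least $LR^2/2$. If $r\ge2K$, only $T/(2K)$ steps are made.

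The next theorem applies to all methods, including randomized ones.

**Theorem 1.**

(i) *Let $\varepsilon\le LR^2/4$. A method that reaches error $\varepsilon$ with probability at least $2/3$ under Assumptions 1–2, using at most $T$ queries, must have*
$$T\ge\max\Big\{2K+1,\ \frac{(K+1)\sigma^2R^2}{64\varepsilon^2}\Big\}.$$

(ii) *Let $K<T$ and $d\ge5T/(K+1)$. Consider $G$-Lipschitz convex functions on the ball of radius $R$, with exact subgradients as clean answers. Every method with $T$ queries has, on some instance, error at least $GR(K+1)/(5T)$ with probability at least $1/2$.*

Even for $K=\sigma=0$, smooth problems require $\Omega(N)$ queries when $N$ and the dimension are large enough ([14]; see [21] for randomized methods). Together with part (i), this gives the lower bound
$$\Omega\big(N+K+(K+1)\sigma^2R^2/\varepsilon^2\big).\tag{1}$$

Part (ii) shows that the non-smooth rate $1/\sqrt T$ is lost once $K\gg\sqrt T$. In particular, no general transformation protects every first-order method at additive cost.

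## 3 VeriProx: New Method and Theoretical Results

The method is built from approximate proximal steps.

**Definition 1.** Let $\varphi$ be proper, closed and convex. A pair $(x,v)$ is a *$(\lambda,\zeta)$-step for $\varphi$ at $y$* if $v\in\partial\varphi(x)$ and
$$\|x-y+\lambda(\nabla f(x)+v)\|\le\tfrac12\|x-y\|+\lambda\zeta.\tag{2}$$

Finding such a pair takes about $\sqrt{\lambda L}$ gradients, but checking it takes only the gradient at $x$. We can therefore spend as many queries on voting for this one gradient as we spent on finding $x$. A wrong candidate is discarded unless the adversary corrupts half of that long vote.

Long steps are computed from shorter checked steps by an accelerated method. At every level of this recursion, an attempt fails only if the adversary wins a vote of comparable length.

**Parameters.** Fix integers $\ell,S\ge1$ and a number $M\ge1$. Set
$$n=2^{S+9},\qquad Q=2^{35}S^3,\qquad \rho=32nQ,\qquad \lambda_j=\frac{4^{Sj}}{2L}\quad(0\le j\le\ell).$$
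Let $b(\zeta)=36n\rho\sigma^2/\zeta^2$, with $b\equiv0$ if $\sigma=0$. Define the *budget*
$$V_j(\zeta)=\big((4n)^\ell+M\big)(4n)^{j-\ell}+M(4Q)^j\,b(\zeta).$$
We have not tried to optimize the constants.

**Voting.** The routine $\mathrm{Vote}_j(x,\zeta)$ sets
$$B=\max\{1,\lceil b(\zeta)\rceil\},\qquad m=\lceil V_j(\zeta)/B\rceil,\qquad \eta=\zeta/(3\sqrt n).$$
It makes $m$ batches of $B$ queries at $x$ and averages each batch. It returns the first average that lies within $2\eta$ of more than $m/2$ of the averages. If there is none, it returns $0$. For $\sigma=\zeta=0$ this is a plain majority vote.

**Algorithm 1: $\mathrm{VeriProx}_j(\varphi,y,\zeta)$**

1. **Repeat** lines 2–4:
2. If $j=0$, set $g'=\mathrm{Vote}_0(y,\zeta)$, $x=\operatorname{prox}_{\lambda_0\varphi}(y-\lambda_0g')$ and $v=(y-x)/\lambda_0-g'$.
3. If $j\ge1$, set $(x,v)=\mathrm{Lift}_j(\varphi,y,\zeta)$.
4. Set $g=\mathrm{Vote}_j(x,\zeta)$.
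5. **Until** $\|x-y+\lambda_j(g+v)\|\le\frac12\|x-y\|+\frac12\lambda_j\zeta$.
6. Return $(x,v,g)$.

**Algorithm 2: $\mathrm{Lift}_j(\varphi,y,\zeta)$**

1. Set $\lambda=\lambda_{j-1}$, $\omega=\zeta/(2^{17}S)$, $u_0=y$, $a_i=\lambda i/2$ and $A_i=\lambda i(i+1)/4$. Let $\mu_{-1}=0$, $\mu_s=4^s/\lambda_j$ and
$$\varphi_s=\varphi+\sum_{t=0}^s\frac{\mu_t-\mu_{t-1}}2\|\cdot-u_t\|^2.$$
2. For $s=0,\dots,S-1$:
   - Set $k=k_s=2^{8+S-s}$ and $x_0=z_0=u_s$.
   - For $i=1,\dots,k$, compute
   $$y_i=\frac{A_{i-1}x_{i-1}+a_iz_{i-1}}{A_i},$$
   $$(x_i,v_i,g_i)=\mathrm{VeriProx}_{j-1}(\varphi_s,y_i,\omega\sqrt k),\qquad z_i=z_{i-1}-a_i(g_i+v_i).$$
   - Set $u_{s+1}=x_k$.
3. Compute $(x,v',g)=\mathrm{VeriProx}_{j-1}(\varphi_S,u_S,\omega)$.
4. Return $x$ and $v=v'-\sum_{t=0}^S(\mu_t-\mu_{t-1})(x-u_t)$.

Every $\varphi$ in the recursion is $\psi$ plus an isotropic quadratic, so only the proximal map of $\psi$ is needed.

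### 3.1 Analysis in the Deterministic Case

**Theorem 2.** *Let Assumptions 1–2 hold with $\sigma=0$, and let $N\ge2$. For any integer $\ell\ge1$, take $S=\lceil(\log_2N)/\ell\rceil$ and $M=8K+1$. Then $\mathrm{VeriProx}_\ell(\psi,x^0,0)$ returns $x$ with $F(x)-F^*\le\varepsilon$ after at most*
$$C^\ell N+CN^{2/\ell}K$$
*queries. For $\ell=\lceil\sqrt{\log_2N}\,\rceil$ this is $2^{O(\sqrt{\log N})}(N+K)$.*

*Proof sketch.* Each level multiplies $\lambda$ by $4^S$ using $O(2^S)$ calls. Without corruptions, it therefore loses only a constant factor against the accelerated rate. Each failed attempt is charged to its own corrupted vote, at the same level or one level below. Hence the price of a corruption depends on the branching factor and does not compound with depth. See Appendix D.

**Corollary 1.** *Let $\sigma=0$ and $1\le K<T/2$. A deterministic method with at most $T$ queries achieves*
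$$F(x)-F^*\le LR^2\,T^{-2+C/\log(T/K)}.$$

By (1), the dimension-free minimax error is thus $\Theta_c(LR^2/T^2)$ for $K\le T^{1-c}$. It is $LR^2T^{-2+o(1)}$ for every $K=o(T)$.

For large corruption fractions, a simpler method gives a better bound.

**Theorem 3.** *Let $\sigma=0$, $\psi=0$ and $T>2K$. A deterministic method with $T$ queries achieves*
$$f(x)-f(x^*)\le\frac{LR^2}{4(T-2K)}.$$

The condition $T>2K$ is necessary by Theorem 1(i).

### 3.2 Analysis in the Strongly Convex Case with Unknown $K$

When $K$ is unknown, the adversary may win even the longest vote. We limit the damage by clipping the move. Start from $y=x^0$ and $\tau=3R$. Repeatedly obtain $x$ from $\mathrm{VeriProx}_\ell(\psi,y,0)$ and update
$$y^+=y+\operatorname{clip}_\tau(x-y),\qquad \tau^+=\begin{cases}\tau/2,&\|x-y\|\le\tau,\\ 2\tau,&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 4.** *Let Assumptions 1–2 hold with $\sigma=0$, and let $F$ be $\mu$-strongly convex with $\kappa=L/\mu\ge1$. For any integer $\ell\ge1$, take $S=\lceil\log_2(4\sqrt\kappa)/\ell\rceil$ and $M=1$. For every $r\in(0,R]$, the current iterate of (3) satisfies $\|y-x^*\|\le r$ whenever the number of queries made is at least*
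$$C^\ell\sqrt\kappa\,\log_2(2R/r)+C\kappa^{1/\ell}K.$$

### 3.3 Analysis in the Stochastic Case

**Theorem 5.** *Let Assumptions 1–2 hold, and let $N\ge16$ and $\delta\in(0,1/3]$. There is a choice of $\ell,S,M,\zeta$ such that, with probability at least $1-\delta$, $\mathrm{VeriProx}_\ell(\psi,x^0,\zeta)$ returns $x$ with $F(x)-F^*\le\varepsilon$ after at most*
$$2^{C\sqrt{\log N\log\log N}}\left[N+\Big(K+\ln\frac1\delta\Big)\Big(1+\frac{\sigma^2R^2}{\varepsilon^2}\Big)\right]$$
*queries.*

For constant $\delta$, this matches (1) up to the leading factor, which does not depend on $K$, $\sigma$ or $d$.

*Proof sketch.* The tolerances in (2) enter the accelerated potential through their squares. A run of $k$ steps can therefore use tolerances $\sqrt k$ times larger than its target. As a result, the sampling cost grows by only $O(S^3)$ per level. Batches with unusually large noise are treated as corruptions. See Appendix G.

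## 4 Conclusion and Future Work

Arbitrary gradient corruptions have a nearly additive cost in smooth convex optimization. The optimal exponent is $2$ for every sublinear number of corruptions.

Our bounds leave a subpolynomial gap, and we do not know whether $O(N+K)$ queries suffice. In particular, for $\psi=0$ and a fixed corruption fraction $\alpha<1/2$, the optimal exponent is only shown to lie between $\max\{1,\,2-C/\log(1/\alpha)\}$ and $2$. Reducing the constants to practical values is a separate task.

## A Notation

- An *attempt* is one pass through lines 2–5 of Algorithm 1. It *fails* if the test in line 5 does not hold.
- The *own votes* of an attempt are those in lines 2 and 4. Its *children* are the calls to $\mathrm{VeriProx}_{j-1}$ made by Lift.
- The *budget* of a call, of its attempts and of their own votes is $V_j(\zeta)$.
- A batch is *spoiled* if its average is farther than $\eta$ from the true gradient. A vote is *bad* if at least half of its batches are spoiled.
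- The output $(x,v,g)$ of $\mathrm{VeriProx}_j(\varphi,y,\zeta)$ is *correct* if $(x,v)$ is a $(\lambda_j,\zeta)$-step for $\varphi$ at $y$ and $\|g-\nabla f(x)\|\le\zeta/\sqrt n$.

The inclusion $v\in\partial\varphi(x)$ holds whatever the oracle answers. At level $0$ it is the optimality condition of the proximal map. At higher levels it follows from the subdifferential sum rule.

## B Useful Lemmas

**Lemma 1.** *Let $(x,v)$ be a $(\lambda,\zeta)$-step for $\varphi$ at $y$. Put $H=f+\varphi$ and $h=\nabla f(x)+v$. Then*
$$\langle h,x-y\rangle+\tfrac\lambda2\|h\|^2\le\tfrac23\lambda\zeta^2,\tag{4}$$
*and for every $p$,*
$$H(x)-H(p)\le\frac{\|y-p\|^2}{2\lambda}+\tfrac23\lambda\zeta^2.\tag{5}$$

*Proof.* The left side of (4) equals $(\|x-y+\lambda h\|^2-\|x-y\|^2)/(2\lambda)$. Now use (2) and the inequality $(r/2+w)^2-r^2\le\frac43w^2$.

Since $h\in\partial H(x)$, we have $H(x)-H(p)\le\langle h,x-y\rangle+\langle h,y-p\rangle$. Young's inequality and (4) give (5). ∎

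**Lemma 2.** *Consider the inner loop of Algorithm 2, run for $k$ iterations from $u$. Suppose that $H=f+\varphi_s$ is $\mu$-strongly convex with minimizer $p$. Suppose also that each $(x_i,v_i)$ is a $(\lambda,\omega\sqrt k)$-step for $\varphi_s$ at $y_i$, and that $\|g_i-\nabla f(x_i)\|\le\omega$. Then*
$$\sqrt{\mu A_k}\,\|x_k-p\|\le\|u-p\|+3A_k\omega.$$

*Proof.* Let $E_0=0$ and $E_i=A_i(H(x_i)-H(p))\ge0$. Let $D_i=(2E_i+\|z_i-p\|^2)^{1/2}$. Put $h_i=\nabla f(x_i)+v_i$ and $\tilde z_i=z_{i-1}-a_ih_i$. Since $A_i=A_{i-1}+a_i$, convexity gives
$$E_i-E_{i-1}\le\langle h_i,\,A_ix_i-A_{i-1}x_{i-1}-a_ip\rangle.$$
Also,
$$\tfrac12\|\tilde z_i-p\|^2-\tfrac12\|z_{i-1}-p\|^2=-a_i\langle h_i,z_{i-1}-p\rangle+\tfrac12a_i^2\|h_i\|^2.$$
The two right sides add up to $A_i\langle h_i,x_i-y_i\rangle+\frac12a_i^2\|h_i\|^2$. By $a_i^2\le\lambda A_i$ and (4), this is at most $\frac23\lambda A_ik\omega^2$.

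Since $\|z_i-\tilde z_i\|\le a_i\omega$, the triangle inequality gives
$$D_i\le\big(D_{i-1}^2+\tfrac43\lambda A_ik\omega^2\big)^{1/2}+a_i\omega.$$
We iterate this using $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$, and obtain
$$D_k\le\Big(D_0^2+\tfrac43\lambda k\omega^2\sum_{i=1}^kA_i\Big)^{1/2}+A_k\omega.$$
Here $\sum_iA_i=A_k(k+2)/3$ and $\lambda k=4A_k/(k+1)$. So the second term under the root is at most $\frac83A_k^2\omega^2$, and $D_k\le\|u-p\|+3A_k\omega$. Finally, strong convexity gives $D_k^2\ge\mu A_k\|x_k-p\|^2$. ∎

**Lemma 3.** *If all calls made by $\mathrm{Lift}_j(\varphi,y,\zeta)$ return correct outputs, then it returns a $(\lambda_j,\zeta/4)$-step for $\varphi$ at $y$.*

*Proof.* Write $\Lambda=\lambda_j=4^S\lambda$. The function $H_s=f+\varphi_s$ is $\mu_s$-strongly convex. Let $p_s$ be its minimizer, and define
$$r_0=\|y-p_0\|,\qquad r_s=\|u_s-p_{s-1}\|\ \ (s\ge1),\qquad w_s=\mu_sr_s,\qquad W=\sum_{s=1}^Sw_s.$$
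For $s\ge1$, the inequalities $H_s(p_s)\le H_s(p_{s-1})$ and $H_{s-1}(p_{s-1})\le H_{s-1}(p_s)$ imply $\|u_s-p_s\|\le r_s$. For $s=0$ this holds with equality.

*Step 1: contraction.* Since $k_s\le n$, correct outputs satisfy the hypotheses of Lemma 2. Moreover, $k_s^2\mu_s\lambda=2^{16}$, so $128\le\sqrt{\mu_sA_{k_s}}\le182$. Lemma 2 yields
$$r_{s+1}\le\frac{r_s}{128}+\frac{546\,\omega}{\mu_s},\qquad\text{that is,}\qquad w_{s+1}\le\frac{w_s}{32}+2184\,\omega.$$
Summing over $s=0,\dots,S-1$ gives
$$W\le w_0/31+2255\,S\omega.\tag{6}$$

*Step 2: the last call.* Let $h=\nabla f(x)+v'\in\partial H_S(x)$ and $e=x-u_S+\lambda h$. Correctness gives $\|e\|\le\frac12\|x-u_S\|+\lambda\omega$. Since $\lambda\mu_S=1$, strong monotonicity gives
$$\langle e+u_S-p_S,\,x-p_S\rangle=\langle x-p_S+\lambda h,\,x-p_S\rangle\ge2\|x-p_S\|^2.$$
Hence $\|x-p_S\|\le(\|e\|+r_S)/2$. Combining this with $\|x-u_S\|\le\|x-p_S\|+r_S$ and $\lambda\|h\|\le\|x-u_S\|+\|e\|$, we obtain
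$$\|x-u_S\|\le2r_S+\tfrac23\lambda\omega,\qquad \|h\|\le3w_S+2\omega.$$
Because $\|u_{t+1}-u_t\|\le r_t+r_{t+1}$, it follows that
$$\|x-u_s\|\le3\sum_{t=s}^Sr_t+\lambda\omega\qquad(1\le s\le S).$$

*Step 3: removing the added quadratics.* Define
$$h_0:=\nabla f(x)+v+\frac{x-y}\Lambda=h-\sum_{s=1}^S(\mu_s-\mu_{s-1})(x-u_s)\ \in\ \partial H_0(x).$$
Exchanging the order of summation and using (6), we get
$$\|h_0\|\le(3w_S+2\omega)+(3W+\omega)\le6W+3\omega\le\frac{r_0}{3\Lambda}+14000\,S\omega.$$
Strong convexity of $H_0$ gives $\|x-p_0\|\le\Lambda\|h_0\|$, so $r_0\le\|x-y\|+\Lambda\|h_0\|$. Therefore
$$\Lambda\|h_0\|\le\tfrac12\|x-y\|+21000\,\Lambda S\omega.$$
The left side equals $\|x-y+\Lambda(\nabla f(x)+v)\|$, and $21000\,S\omega\le\zeta/4$. ∎

**Lemma 4.**

(a) *If the last vote of a completed call is not bad, its output is correct.*

(b) *If an attempt fails, then one of its own votes, or the last vote of one of its children, is bad.*

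*Proof.* In a vote that is not bad, every unspoiled average qualifies for selection. Every qualifying average is within $2\eta$ of an unspoiled one, because two majorities intersect. The error of such a vote is therefore at most $3\eta=\zeta/\sqrt n\le\zeta/32$. Together with the test in line 5, this proves (a).

For (b), suppose that none of the listed votes is bad. If $j\ge1$, part (a) and Lemma 3 show that $(x,v)$ is a $(\lambda_j,\zeta/4)$-step. If $j=0$, the same holds because
$$\|x-y+\lambda_0(\nabla f(x)+v)\|=\lambda_0\|\nabla f(x)-g'\|\le\tfrac12\|x-y\|+\lambda_0\zeta/32.$$
Since $\|g-\nabla f(x)\|\le\zeta/32$, the test passes. ∎

**Lemma 5.** *At any moment, a call with budget $V$ has made at most $4V+\rho Z$ queries. Here $Z$ is the total size of the spoiled batches completed so far within the call, at any depth.*

*Proof.* We first compare budgets. Since $B\le1+b(\zeta)\le V$, a vote with budget $V$ makes between $V$ and $2V$ queries.

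Put $k_S=1$ for the last call in Lift. An attempt has $\sum_{s=0}^Sk_s\le n$ children. For a child in stage $s$, the value of $b$ is $2^{34}S^2b(\zeta)/k_s$. Each of these values is at least $b(\zeta)/n$, and they sum to at most $Qb(\zeta)$. The budgets $V'$ of the children thus satisfy
$$\sum V'\le V/4,\qquad V\le4nQ\,V'\ \text{ for each child}.\tag{7}$$

We claim that the call has made at most $4V+4\Gamma$ queries, where $\Gamma$ is the sum of the budgets of all attempts that have failed within it, at any depth. We use induction on $j$. At level $0$, an attempt consists of two votes and costs at most $4V$. At a higher level, the induction hypothesis and (7) bound the cost of an attempt, finished or not, by $V+2V$ plus four times the budgets of the failed attempts below it. All attempts of the call before the last one have failed. Summing over attempts proves the claim.

Now assign to each failed attempt a bad vote given by Lemma 4(b). The last vote of a successful attempt can be assigned only to the parent attempt. Any other vote can be assigned only to its own attempt. So no vote is assigned twice.

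A bad vote with budget $V'$ has spoiled batches of total size at least $V'/2$. By (7), the attempt to which it is assigned has budget at most $4nQV'$. Hence $4\Gamma\le32nQZ=\rho Z$. ∎

## C Proof of Theorem 1 (Lower Bounds)

**Part (i).** Let $d=1$, $\psi=0$, $x^0=0$ and $\gamma=4\varepsilon/R$. The functions $f_\pm(x)=\gamma(x\mp R)^2/(2R)$ are $L$-smooth. Every point has error at least $2\varepsilon$ for one of them.

Suppose $T\le2K$. Answer the first $K$ queries with $f_+'$ and the rest with $f_-'$. This is admissible for both functions, so the method fails on one of them with probability at least $1/2$.

For the second bound, let $\sigma>0$ and $q=\gamma^2/\sigma^2$. The claim is that $T\ge(K+1)/(4q)$. If $q>1$, this follows from the first bound. Otherwise, let the clean answer be $\gamma x/R\mp\gamma\xi/q$, with a fresh $\xi\sim\mathrm{Bernoulli}(q)$ for each query. It is unbiased and has variance at most $\sigma^2$.

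The adversary deletes the term containing $\xi$ as long as its budget lasts. If $T\le(K+1)/(4q)$, Markov's inequality shows that the budget suffices with probability at least $3/4$. On that event the two runs coincide. The method therefore fails on one of the functions with probability at least $3/8>1/3$.

**Part (ii).** Let $m=\lceil2T/(K+1)\rceil+2\le5T/(K+1)$. In $\mathbb R^m$, put
$$c_i=e_i-\mathbf 1/m,\qquad f_j(x)=G\max_{i\ne j}\langle c_i,x\rangle.$$
Then $f_j$ is $G$-Lipschitz and $f_j(Re_j)=-GR/m$. Since $\sum_ic_i=0$, each $x$ has $f_j(x)<0$ for at most one $j$. The clean oracle for $f_j$ returns $Gc_i$ for the smallest maximizing index $i\ne j$.

Consider a reference run in which every answer is $Gc_i$ for the smallest index maximizing $\langle c_i,x\rangle$ over all $i$. Such an answer is false for $f_j$ only when $i=j$.

Fix the method's random seed. At most $T/(K+1)$ indices are returned more than $K$ times. So for at least $m-T/(K+1)-1\ge m/2$ indices $j$, the reference run is admissible for $f_j$ and its output has $f_j\ge0$. For $f_j$, let the adversary follow the reference run while its budget lasts. Averaging over $j$ and the seed proves the claim. ∎

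## D Proofs of Theorem 2 and Corollary 1 (Deterministic Case)

The choice $S=\lceil(\log_2N)/\ell\rceil$ gives $N\le2^{S\ell}\le2^\ell N$. Using $S^3\le4\cdot2^S$, we get
$$\frac{R^2}\varepsilon\le\lambda_\ell\le\frac{4^\ell R^2}\varepsilon,\qquad(4n)^\ell\le2^{12\ell}N,\qquad\rho\le2^{53}N^{2/\ell}.\tag{8}$$

**Theorem 2.** All batches have size one, and only corrupted answers can be spoiled. Thus $Z\le K$. The top budget is $V=(4n)^\ell+8K+1$. By Lemma 5, the call ends within $4V+\rho K$ queries, which has the claimed form by (8).

Since $K<V/2$, the last vote is not bad, and the output is correct by Lemma 4(a). By (5), $F(x)-F^*\le R^2/(2\lambda_\ell)\le\varepsilon$. ∎

**Corollary 1.** Let $C_0\ge2$ be the constant in Theorem 2. Set
$$\ell=\Big\lceil\frac{4\log T}{\log(T/K)}\Big\rceil\le\frac{5\log T}{\log(T/K)},\qquad N=\frac T{2C_0^\ell}.$$
Suppose that $N\ge2$ and $T/K\ge4C_0^2$. Since $N^{2/\ell}\le\sqrt{T/K}$, the method of Theorem 2 makes at most $T/2+C_0\sqrt{KT}\le T$ queries. Its error is at most
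$$\frac{2LR^2}{N^2}=\frac{8C_0^{2\ell}LR^2}{T^2}\le LR^2\,T^{-2+C/\log(T/K)}.$$

In the remaining cases, the claimed bound is at least $LR^2$ once $C$ is large enough. A majority vote over $T>2K$ queries recovers $\nabla f(x^0)$. One proximal gradient step of length $\lambda_0$ is then a $(\lambda_0,0)$-step, and by (5) its error is at most $LR^2$. ∎

## E Proof of Theorem 3 (Breakdown Point)

Let $D=T-2K$. Call a point $x$ *$k$-valid* if $g=\nabla f(x)$ satisfies
$$\langle g,x^0-x\rangle\ge k\|g\|^2/L.\tag{9}$$
For a $D$-valid point,
$$f(x)-f(x^*)\le\langle g,x-x^*\rangle\le R\|g\|-\frac DL\|g\|^2\le\frac{LR^2}{4D}.$$

If $x$ is $k$-valid, then the Halpern update
$$x'=\frac{x^0+(k+1)(x-2g/L)}{k+2}\tag{10}$$
is $(k+1)$-valid. To see this, scale $f$ so that $L=1$, and let $w=x^0-x$, $w'=x^0-x'$ and $g'=\nabla f(x')$. Then
$$x'-x=\frac{w'}{k+1}-2g=\frac{w-2(k+1)g}{k+2}.$$
In the cocoercivity inequality $\langle g'-g,x'-x\rangle\ge\|g'-g\|^2$, pair the first expression with $g'$ and the second with $g$. This gives
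$$\frac{\langle g',w'\rangle-(k+1)\|g'\|^2}{k+1}\ge\frac{\langle g,w\rangle-k\|g\|^2}{k+2}\ge0.$$

The method keeps a stack of points, starting with $x^0$ at index $0$. In each of $T$ rounds it queries the top point, whose index we call $k$. It tests (9) with the answer in place of $g$ and $\min\{k,D\}$ in place of $k$.

- If the test fails, it pops the point. This cannot happen at index $0$.
- If the test passes and $k<D$, it pushes the point (10), computed from the answer.
- If the test passes and $k\ge D$, it pushes a copy of the top point.

The output is the final top point.

A point pushed to index $k$ after a true answer is $\min\{k,D\}$-valid, so a true answer never pops it. Let $P$ be the number of stack entries pushed after true answers minus the number pushed after false ones. A true answer raises $P$ by one, and a false answer lowers it by at most one. At the end, $P\ge T-2K=D$.

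Some entry of index at least $D$ was therefore pushed after a true answer, and it is $D$-valid. All entries of index at least $D$ are equal, so the output is $D$-valid. ∎

## F Proof of Theorem 4 (Unknown Number of Corruptions)

Let $\Delta=\|y-x^*\|$ and $\Psi=\max\{\tau,9\Delta^2/\tau\}$. Then $\Delta\le\Psi/3$, and initially $\Psi=3R$.

*A correct call halves $\Psi$.* We have $\lambda_\ell\ge8/\mu$. Strong convexity and (2) give
$$\|x-x^*\|\le\frac{\|\nabla f(x)+v\|}\mu\le\frac3{16}\|x-y\|.$$
Hence $\|x-x^*\|\le\Delta/4$. There are two cases.

- If $\|x-y\|\le\tau$, then $\Delta^+\le\Delta/4$ and $\tau^+=\tau/2$.
- Otherwise $\tau<5\Delta/4$, so $\tau^+=2\tau\le9\Delta^2/(2\tau)$. Also $\Delta^+\le\Delta$, because $y^+$ lies between $y$ and $x$.

In both cases $\Psi^+\le\Psi/2$.

*Any call multiplies $\Psi$ by at most $32$.* Clipping ensures $\Delta^+\le\Delta+\tau$. Therefore
$$\Psi^+\le\max\{2\tau,\ 18(\Delta+\tau)^2/\tau\}\le18\big(\tfrac19+\tfrac23+1\big)\Psi=32\Psi.$$

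*Counting the calls.* Each top-level call has budget $V=(4n)^\ell+1$. By Lemma 4(a), at most $2K/V$ of these calls are incorrect. If $t$ of them are complete after $T$ queries, Lemma 5 gives $T\le4V(t+1)+\rho K$. Consequently,
$$\Delta\le R\,2^{-t+12K/V}\le2R\,2^{-(T-(\rho+48)K)/(4V)}.$$
The last two bounds in (8), with $4\sqrt\kappa$ in place of $N$, give $V\le C^\ell\sqrt\kappa$ and $\rho\le C\kappa^{1/\ell}$. The theorem follows. ∎

## G Proof of Theorem 5 (Stochastic Case)

Let $K'=K+\ln(1/\delta)\ge1$, and choose
$$\ell=\Big\lceil\sqrt{\frac{\log_2N}{\log_2\log_2N}}\Big\rceil,\qquad S=\Big\lceil\frac{\log_2N}\ell\Big\rceil,\qquad M=8K'+1,\qquad\zeta=\frac R{2\lambda_\ell}.$$
Write $b=b(\zeta)$ and $V=V_\ell(\zeta)$. The value of $b$ grows by at most a factor $Q$ from a call to its child. So every batch has size at most $\bar B=1+Q^\ell b$. Note that $V\ge M\bar B$.

**Spoiled batches.** Number the batches in time order. Let $B_i$ be the size of batch $i$, which is fixed before the batch starts. Let $I_i$ indicate that the average of its *clean* answers is farther than that batch's $\eta$ from the gradient.

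The clean errors are martingale differences. By Chebyshev's inequality and the choice of batch size,
$$\Pr(I_i=1\mid\text{past})\le\frac{\sigma^2}{B_i\eta^2}\le\frac1{4\rho}.$$
Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\big[e^{B_iI_i/\bar B}\mid\text{past}\big]\le e^{B_i/(2\rho\bar B)}.$$
By Ville's maximal inequality, with probability at least $1-\delta$ the following holds after every batch, where $t$ is the number of queries made so far:
$$\sum_iB_iI_i\le\frac t{2\rho}+\bar B\ln\frac1\delta.$$
We work on this event. A spoiled batch has $I_i=1$ or contains a corrupted answer, so $Z\le t/(2\rho)+\bar BK'$. Lemma 5 gives $t\le4V+\rho Z$. Combining these inequalities,
$$t\le8V+2\rho\bar BK',\qquad Z\le\frac{4V}\rho+2\bar BK'<\frac V2.\tag{11}$$

**Accuracy.** By (11), the call terminates and its last vote is not bad. Lemma 4(a), (5) and (8) give
$$F(x)-F^*\le\frac{R^2}{2\lambda_\ell}+\frac{R^2}{6\lambda_\ell}\le\varepsilon.$$

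**Number of queries.** By (8), we have $(4n)^\ell\le2^{12\ell}N$ and $b\le144\,n\rho\,16^\ell\sigma^2R^2/\varepsilon^2$. Moreover, $n,\rho\le2^{CS}$ and $(4Q)^\ell\le2^{C\ell\log_2(2S)}$. Substituting into (11) gives
$$t\le2^{C(S+\ell\log_2(2S))}\Big[N+K'\Big(1+\frac{\sigma^2R^2}{\varepsilon^2}\Big)\Big].$$
For the chosen $\ell$ and $S$, the exponent is $O(\sqrt{\log N\log\log N})$. ∎
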